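\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\est}{\hat{\theta}}

\begin{document}

\begin{center}
{\bf\large A Short Proof of the Limit Theorem for an Estimator of the Power of Moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X_1, X_2, \dots$ be independent copies of a random variable $X$, and let
$\theta = \sup\{r \geq 0: \EE|X|^r < \infty\}$. Chang, Li, Qi and Rosalsky proved that the estimator
\[
\est_n = \frac{\log n}{\log \max_{1 \leq k \leq n}|X_k|}
\]
is consistent for $\theta$ exactly when $x^r \PP(|X| > x) \to \infty$ for every $r > \theta$. They also found its
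almost sure lower and upper limits, its large deviation rates, and its limit law. We derive all of these results from
one identity: $\log \max_{k \leq n}|X_k|$ is a fixed nondecreasing function of $\ln n + G_n$, where every $G_n$ has
the standard Gumbel distribution. The almost sure statements then follow from a single convergent series, by an
argument that covers discontinuous distributions and the values $\theta = 0, \infty$ without change.
\end{abstract}

\section{Motivation}

How many finite moments does a distribution have, and can one tell from a sample? Let $X, X_1, X_2, \dots$ be
independent and identically distributed (i.i.d.) random variables. Put $\log x = \ln(e \vee x)$ and
\[
\theta = \sup\{r \geq 0:~\EE|X|^r < \infty\}, \qquad M_n = \max_{1 \leq k \leq n}|X_k|, \qquad
\est_n = \frac{\log n}{\log M_n}.
\]
Chang, Li, Qi and Rosalsky (2017, 2018) named $\theta$ the {\it power of moments} and studied $\est_n$ as an estimator
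of it. Their main theorem (Theorem 2.6 of the 2017 paper, whose numbering we use when citing them) characterizes
consistency with no prior assumption on the distribution of $X$.

This generality accounts for much of the length of their proof. The lower and upper limits are treated in two theorems,
each divided into three cases. These use a lemma that passes from maxima to single observations, repeated applications
of the Borel--Cantelli lemma, and four inductive constructions of subsequences. Necessity of the tail condition is a
further computation. Our aim is to replace these arguments by one whose probabilistic part does not involve the
distribution of $X$ at all. There are three steps.

{\bf Step 1}.~~We write $\log M_n = Q(\ln n + G_n)$, where $Q$ is nonrandom and nondecreasing and the law of $G_n$
does not depend on $n$.

{\bf Step 2}.~~Because that law is fixed, $G_{n_j} = o(j)$ almost surely (a.s.) along {\it any} given sequence
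$\{n_j\}$. This one fact shows that $\est_n$ has the same lower and upper limits as $t/Q(t)$, and that both are
attained along nonrandom subsequences. Both directions of the consistency criterion follow.

{\bf Step 3}.~~We read the large deviation rates and the limit law off the distribution function of $G_n$.

The tools are classical. Quantile representations of extremes go back at least to R\'{e}nyi (1953), and Barbe (2008)
bases an elementary account of extreme value theory on them. The strong law for Gumbel maxima, which we reprove
in one line, belongs to the theory developed by Barndorff-Nielsen (1963) and de Haan and Hordijk (1972). The closest
precedent for our method is Cadena (2015), who proves consistency of the analogous estimator based on an intermediate
order statistic by transforming to exponential variables. That proof assumes that the distribution is continuous and
that $-\ln \PP(X > x)/\ln x$ has a finite positive limit. Zeevi and Glynn (2004) prove consistency of estimators based
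on the maximum of a stationary sequence with a roughly exponential tail, which in our setting would be the tail of
$\log|X|$. The simplification offered here lies in Step 2, which lets the quantile method work when no tail exponent
exists, and so yields necessity as well as sufficiency.

Section 2 states the results and Section 3 proves them. No result from the works cited is assumed.

\section{Statement of the main results}

Limits, including limits in probability, are taken in $[0, \infty]$. Write
\[
\kappa = \sup\Big\{r \geq 0:~\liminf_{x \to \infty} x^r \PP(|X| > x) = 0\Big\}.
\]
The next three theorems contain parts (i), (ii) and (iii), respectively, of Theorem 2.6 of Chang et al.\ (2017).

\begin{theorem}\label{t1}
For every distribution of $X$,
\begin{equation}\label{limits}
\liminf_{n \to \infty} \est_n = \theta \quad \mbox{and} \quad \limsup_{n \to \infty} \est_n = \kappa \quad \mbox{a.s.,}
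\end{equation}
and there are nonrandom increasing sequences of positive integers $\{l_j\}$ and $\{m_j\}$ such that
\begin{equation}\label{subseq}
\est_{l_j} \to \theta \quad \mbox{and} \quad \est_{m_j} \to \kappa \quad \mbox{a.s.}
\end{equation}
Moreover, each of the following statements is equivalent to $\theta = \kappa$:
\begin{gather}
\est_n \to \theta \quad \mbox{a.s.,} \label{strong}\\
\est_n \to \theta \quad \mbox{in probability,} \label{weak}\\
\lim_{x \to \infty} x^r \PP(|X| > x) = \infty \quad \mbox{for every real } r > \theta. \label{tail}
\end{gather}
When $\theta < \infty$, so is the existence of a function $L: (0, \infty) \to (0, \infty)$ with
\begin{equation}\label{L}
\PP(|X| > x) \sim x^{-\theta} L(x) \quad \mbox{and} \quad \ln L(x) = o(\ln x) \quad \mbox{as } x \to \infty.
\end{equation}
\end{theorem}

The second theorem gives the rates at which the error probabilities decay.

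\begin{theorem}\label{t2}
Assume that $0 < \theta < \infty$ and that \eqref{weak} holds. Then, for $0 < s < \theta$ and $t > 0$,
\[
\PP(\est_n \leq \theta - s) = n^{-s/(\theta - s) + o(1)}, \qquad
\PP(\est_n \geq \theta + t) = \exp\big(-n^{t/(\theta + t) + o(1)}\big),
\]
and consequently $\PP(|\est_n - \theta| \geq s) = n^{-s/(\theta - s) + o(1)}$.
\end{theorem}

The third gives a limit law under a more precise hypothesis on the tail.

\begin{theorem}\label{t3}
Assume that
\begin{equation}\label{precise}
\PP(|X| > x) \sim x^{-\theta} (\log x)^{\tau} h(x) \quad \mbox{as } x \to \infty,
\end{equation}
where $0 < \theta < \infty$, $\tau$ is real, and $h: [0, \infty) \to (0, \infty)$ is monotone with $h(x^2)/h(x) \to 1$.
Put $c_n = \tau \ln\ln n + \ln h(n) - \tau \ln \theta$. Then, for every real $x$,
\[
\PP\Big(\log M_n \leq \frac{\ln n + c_n + x}{\theta}\Big) \to \exp(-e^{-x}), \qquad
\PP\Big(\est_n - \theta \leq \frac{\theta(x - c_n)}{\ln n}\Big) \to 1 - \exp(-e^{x}).
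\]
\end{theorem}

\begin{remark}
Replacing $X$ by $X \vee 0$ turns $\log M_n$ into $\log \max_{k \leq n} X_k$, and turns $\theta, \kappa$ into the
parameters $\rho_1, \rho_2$ of Chang et al.\ (2017). Also, by \eqref{subseq}, convergence in probability to any
constant $\rho$ forces $\theta = \kappa = \rho$. Their one-sided Theorems 2.1--2.5 are therefore included as well.
\end{remark}

\section{Proofs of the main results}

Let $\Lambda(t) = \exp(-e^{-t})$ be the Gumbel distribution function. For real $y$ and $t$, define the nondecreasing
functions
\[
R(y) = \Lambda^{-1}\big(\PP(\log|X| \leq y)\big) \in [-\infty, \infty], \qquad
Q(t) = \min\{y:~R(y) \geq t\} \in [1, \infty).
\]
The minimum is attained because $R$ is right continuous, so
\begin{equation}\label{inverse}
Q(t) \leq y \iff t \leq R(y).
\end{equation}
Let $\xi_1, \xi_2, \dots$ be i.i.d.\ with distribution function $\Lambda$. By \eqref{inverse}, $Q(\xi_k)$ has the law
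of $\log|X|$. Our claims about $\est_n$ and $\log M_n$ depend only on the law of the sequence $\{\log|X_k|\}$, so we
may assume that $\log|X_k| = Q(\xi_k)$ for all $k$. With $T_n = \max_{k \leq n} \xi_k$, we then have
\begin{equation}\label{rep}
\log M_n = Q(T_n), \qquad \est_n = \frac{\ln n}{Q(T_n)}, \qquad n \geq 3.
\end{equation}
Since $\Lambda(t + \ln n)^n = \Lambda(t)$, the variable $G_n = T_n - \ln n$ has distribution function $\Lambda$ for
every $n$. In particular,
\begin{equation}\label{law}
\PP(\log M_n \leq y) = \Lambda\big(R(y) - \ln n\big).
\end{equation}
Finally, $-\ln(1 - p) \sim p$ as $p \to 0$ gives
\begin{equation}\label{R}
R(y) = -\ln \PP(|X| > e^y) + o(1) \quad \mbox{as } y \to \infty,
\end{equation}
both sides being eventually $\infty$ if $X$ is bounded.

We need one deterministic lemma. The description of $\theta$ in its proof is known (Daley 2001; Daley and Goldie 2006),
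as is the link between power bounds on a tail and its logarithm (Cadena and Kratz 2014).

\begin{lemma}\label{lem}
At infinity, each of the functions $R(y)/y$ and $t/Q(t)$ has lower limit $\theta$ and upper limit $\kappa$.
\end{lemma}

\begin{proof}
For $x > 1$, put $a(x) = -\ln \PP(|X| > x)/\ln x \in [0, \infty]$, so that
\begin{equation}\label{a}
x^r \PP(|X| > x) = x^{r - a(x)}.
\end{equation}
This expression has lower limit $0$ if $r < \limsup a$, and tends to $\infty$ if $r > \limsup a$. Hence
$\kappa = \limsup a$. If $r > \liminf a$, it is unbounded, so $\EE|X|^r = \infty$ by Markov's inequality. If
$0 < r < \liminf a$, then $\EE|X|^r = \int_0^\infty r x^{r-1} \PP(|X| > x)\,dx < \infty$. Hence $\theta = \liminf a$.
By \eqref{R}, $R(y)/y = a(e^y) + o(1)$, which settles the first function.

For $0 < r < \infty$ and $t = ry > 0$, \eqref{inverse} says that $t/Q(t) \geq r$ if and only if $R(y)/y \geq r$.
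So one of these inequalities holds eventually, or for arbitrarily large arguments, exactly when the other does.
The two functions therefore have the same lower and upper limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For any nonrandom sequence of positive integers $\{n_j\}$, we have
$\EE \sum_j (G_{n_j}/j)^2 = \EE \xi_1^2 \sum_j j^{-2} < \infty$. The terms of the series thus tend to zero a.s.;
that is,
\begin{equation}\label{key}
T_{n_j} = \ln n_j + o(j) \quad \mbox{a.s.}
\end{equation}

First take $n_j = 2^j$. As $T_n$ is nondecreasing, \eqref{key} gives $T_n \sim \ln n$ a.s. Hence
$\est_n \sim T_n/Q(T_n)$ by \eqref{rep}, and Lemma \ref{lem} yields
\begin{equation}\label{bounds}
\theta \leq \liminf_{n \to \infty} \est_n \leq \limsup_{n \to \infty} \est_n \leq \kappa \quad \mbox{a.s.}
\end{equation}
Next use the lemma to pick $s_j, t_j \geq j^2$ with $s_j/Q(s_j) \to \theta$ and $t_j/Q(t_j) \to \kappa$, growing fast
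enough that $l_j = \lceil e^{s_j + j} \rceil$ and $m_j = \lfloor e^{t_j - j} \rfloor$ are increasing. Then
$\ln l_j \sim s_j$ and $\ln m_j \sim t_j$. By \eqref{key}, a.s.\ $T_{l_j} \geq s_j$ and $T_{m_j} \leq t_j$ for all
large $j$, and so
\[
\est_{l_j} \leq \frac{\ln l_j}{Q(s_j)} \to \theta, \qquad \est_{m_j} \geq \frac{\ln m_j}{Q(t_j)} \to \kappa.
\]
Together with \eqref{bounds}, this proves \eqref{limits} and \eqref{subseq}.

Now $\theta = \kappa$ implies \eqref{strong}, which implies \eqref{weak}, which implies $\theta = \kappa$ because
$\est_{m_j} \to \kappa$. The remaining conditions are restatements. By \eqref{a} and $\kappa = \limsup a$, condition
\eqref{tail} says that $\kappa \leq \theta$. For $\theta < \infty$, the equality $\theta = \kappa$ says that
$a(x) \to \theta$. This follows from \eqref{L}, and it implies \eqref{L} with $L(x) = x^{\theta} \PP(|X| > x)$,
which is positive because $X$ is unbounded.
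\end{proof}

\begin{remark}
Replacing $Q(T_n)$ by $Q(\ln n)$ would not be legitimate, since $Q$ may have large jumps. The shifts $\pm j$ avoid
this: they exceed the error in \eqref{key} but are negligible beside $s_j$ and $t_j$, so monotonicity of $Q$ is enough.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t2}]
Theorem \ref{t1} and Lemma \ref{lem} give $R(y) \sim \theta y$. Taking $y = (\ln n)/r$ in \eqref{law}, we obtain
\[
\PP(\est_n \geq r) = \exp\big(-n^{1 - \theta/r + o(1)}\big) \quad \mbox{for each } r > 0.
\]
The choice $r = \theta + t$ is the second assertion. For $r < \theta$, the exponent $1 - \theta/r$ is negative, so
$\PP(\est_n < r) = n^{1 - \theta/r + o(1)}$. As this exponent is continuous in $r$, comparison with slightly larger
values of $r$ gives the same formula for $\PP(\est_n \leq r)$. The choice $r = \theta - s$ is the first assertion.
The third follows by adding the first two with $t = s$.
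\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The function $g(u) = \ln h(e^{2^u})$ is monotone, and $g(u + 1) - g(u) \to 0$. Hence $g(u) = o(u)$, and
$g(u + v) - g(u) \to 0$ uniformly for bounded $v$. The first fact gives $c_n = O(\ln\ln n)$. The second, with
\eqref{precise} and \eqref{R}, shows that whenever $\theta y_n \sim \ln n$,
\[
R(y_n) = \theta y_n - \tau \ln y_n - \ln h(e^{y_n}) + o(1) = \theta y_n - c_n + o(1).
\]
By \eqref{law}, therefore,
\begin{equation}\label{gumbel}
\PP(\log M_n \leq y_n) \to \Lambda(x) \quad \mbox{whenever} \quad \theta y_n = \ln n + c_n + x + o(1).
\end{equation}
This contains the first assertion. For the second, let $r_n = \theta + \theta(x - c_n)/\ln n$ and $y_n = (\ln n)/r_n$.
Since $c_n^2 = o(\ln n)$, we have $\theta y_n = \ln n + c_n - x + o(1)$, and \eqref{gumbel} gives
\[
\PP(\est_n < r_n) = \PP(\log M_n > y_n) \to 1 - \Lambda(-x) = 1 - \exp(-e^x).
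\]
The limit is continuous in $x$, so $<$ may be replaced by $\leq$.
\end{proof}

\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item Barbe, Ph.: An elementary approach to extreme values theory. arXiv:0811.0753 (2008)

\item Barndorff-Nielsen, O.: On the limit behaviour of extreme order statistics. {\em Ann. Math. Statist.}
{\bf 34}, 992--1002 (1963)

\item Cadena, M.: A simple estimator for the $\mathcal{M}$-index of functions in $\mathcal{M}$.
arXiv:1506.05750 (2015)

\item Cadena, M., Kratz, M.: An extension of the class of regularly varying functions. arXiv:1411.5276 (2014)

\item Chang, S., Li, D., Qi, Y., Rosalsky, A.: A simple point estimator of the power of moments.
arXiv:1703.10716 (2017)

\item Chang, S., Li, D., Qi, Y., Rosalsky, A.: A method for estimating the power of moments.
{\em J. Inequal. Appl.} (2018)

\item Daley, D.J.: The moment index of minima. {\em J. Appl. Probab.} {\bf 38A}, 33--36 (2001)

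\item Daley, D.J., Goldie, C.M.: The moment index of minima (II). {\em Statist. Probab. Lett.}
{\bf 76}, 831--837 (2006)

\item de Haan, L., Hordijk, A.: The rate of growth of sample maxima. {\em Ann. Math. Statist.}
{\bf 43}, 1185--1196 (1972)

\item R\'{e}nyi, A.: On the theory of order statistics. {\em Acta Math. Acad. Sci. Hungar.}
{\bf 4}, 191--231 (1953)

\item Zeevi, A., Glynn, P.W.: Estimating tail decay for stationary sequences via extreme values.
{\em Adv. Appl. Probab.} {\bf 36}, 198--226 (2004)

\end{enumerate}

\end{document}
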